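\documentclass[english]{scrartcl}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\setlist[enumerate]{label=(\alph*),font=\normalfont}
\numberwithin{equation}{section}

\newcommand\norm[1]{\Vert#1\Vert}
\newcommand\N{\mathbb{N}}
\newcommand\R{\mathbb{R}}
\newcommand\CC{\mathcal{C}}
\newcommand\Cpos{\mathcal{C}^*_>}
\newcommand\Phiw{\Phi_{\textup{w}}}
\newcommand\Psiw{\Psi_{\textup{w}}}
\newcommand\Psisc{\Psi^{\textup{sc}}}
\newcommand\tto{\rightrightarrows}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\gph}{\operatorname{gph}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Notes on the coderivative of the weak frontier mapping:
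a counterexample and an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the upper estimate of Hoff and Mehlitz for the coderivative of the weak frontier
mapping of a parametric multiobjective optimization problem.
It cannot be proved at full strength, because it fails for two polynomial objectives on the
unit interval.
We prove it under one additional assumption, which holds for all scalar and all convex problems.
The assumption is sharp in the sense that each image set violating it gives rise to a counterexample.
The proof rests on a comparison of two Euclidean distances and Fermat's rule, and needs no
coderivative calculus.
For the frontier mapping associated with efficiency, it works without the additional assumption.
\end{abstract}

\noindent\textbf{MSC:} 49J52, 49J53, 90C29, 90C31

\section{Introduction}\label{sec:introduction}

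The subject of this note is the parametric multiobjective optimization problem
\begin{equation}\label{eq:P}\tag{P$(x)$}
	\min\limits_y{}_{\CC}\{f(x,y)\,|\,y\in\Gamma(x)\}.
\end{equation}
Throughout, $f\colon\R^n\times\R^m\to\R^q$ is continuous, the graph of
$\Gamma\colon\R^n\tto\R^m$ is closed, and the ordering cone $\CC\subset\R^q$ is closed, convex,
and pointed with $\intr\CC\neq\emptyset$.
We write $\Sigma(x):=f(x,\Gamma(x))$ for the image set, and $\Phi(x)$ and $\Phiw(x)$ for its sets
of nondominated and weakly nondominated points.
If \eqref{eq:P} is the lower level of a bilevel problem, the frontier mappings $\Phi$ and $\Phiw$
take the place of the optimal value function, so their coderivatives enter necessary optimality
conditions, see \cite{HM,LZ}.

Derivatives of $\Phi$ were related to those of $\Sigma$ by Tanino \cite{Tanino}.
Coderivative estimates at arguments from
\[
	\Cpos:=\{z^*\in\R^q\,|\,\forall c\in\CC\setminus\{0\}\colon\,\langle z^*,c\rangle>0\}
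\]
go back to Huy, Mordukhovich, and Yao \cite{HMY}, see also \cite{XLLY}, and \cite{Xue} for general
arguments. Lafhim and Zemkoho \cite[Section~4]{LZ} remark that it is unclear how to obtain an
analogue for $\Phiw$. Such an analogue is stated by Hoff and Mehlitz in \cite[Theorem~4.4]{HM}.
We regard it as the main theorem of \cite{HM}, as it is the one estimate there in terms of
initial problem data. For fixed $(\bar x,\bar z)\in\gph\Phiw$, set
\begin{align*}
	Y&:=\{y\in\Gamma(\bar x)\,|\,f(\bar x,y)=\bar z\},\\
	E(z^*)&:=\{x_1^*+x_2^*\,|\,\bar y\in Y,\ (x_1^*,y^*)\in D^*f(\bar x,\bar y)(z^*),\
		x_2^*\in D^*\Gamma(\bar x,\bar y)(y^*)\}.
\end{align*}
All points of $Y$ are weakly efficient. The theorem asserts that
\begin{equation}\label{eq:claim}
	\forall z^*\in\Cpos\colon\quad D^*\Phiw(\bar x,\bar z)(z^*)\subset E(z^*)
\end{equation}
under the following hypotheses:
\begin{enumerate}[label=(H\arabic*),leftmargin=*]
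	\item $\gph\Phiw$ is locally closed around $(\bar x,\bar z)$,
	\item $\Gamma$ is locally bounded at $\bar x$,
	\item $f$ is Lipschitz continuous around $(\bar x,\bar y)$ for each $\bar y\in Y$,
	\item $\Sigma(x)\subset\Phiw(x)+\CC$ for all $x$ near $\bar x$ (weak domination property).
\end{enumerate}

Our goal is a simpler proof of this result. However, \emph{the statement is false in this
generality}, see Example~\ref{ex:counter}, so no proof at full strength exists.
We prove instead, in Theorem~\ref{thm:main}, that \eqref{eq:claim} holds unchanged once (H4), which
is redundant, is replaced by Assumption~\ref{ass:A}. This assumption is satisfied whenever locally
efficient points of \eqref{eq:P} are efficient, and we show that no image set violating it can be
admitted.

The argument in \cite{HM} passes through the coderivatives of $\Phiw+\CC=\Sigma+\CC$, of $\Sigma$,
and of $x\mapsto\{x\}\times\Gamma(x)$. It imports two proofs from \cite{HMY} as well as a chain rule
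and a product rule for set-valued mappings from \cite{BM}. We use none of these.
A ball which touches the graph of the frontier from below does not, locally, cut into
$\gph\Sigma$. Hence the contact point solves a least-squares problem over $\gph\Gamma$, and Fermat's
rule for this problem gives the estimate.

Some ingredients are borrowed. Replacing an image point by a nearby frontier point below it, and
controlling the change by a strictly positive functional, is the idea behind \cite{HMY,XLLY}.
The existence of such nearby points is known as order semicontinuity, see \cite[Section~2.1]{LZ}.
Lifting normals from an image set to its pre-image is standard, see \cite[Theorem~6.43]{RW}, and so
is the penalization we use for nonsmooth $f$, see e.g.\ \cite{BZ,Mord}.

Section~\ref{sec:preliminaries} lists the few facts we need.
Section~\ref{sec:estimates} contains the counterexample, the corrected theorem with its proof, and
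a discussion of the new assumption. It ends with a comment on the scalarization-based estimate
from \cite{HM}. We conclude in Section~\ref{sec:conclusions}.

\section{Preliminaries}\label{sec:preliminaries}

\subsection{Notation and generalized differentiation}

All norms are Euclidean, and $\Pi_\Omega(p)$ is the set of points of $\Omega$ nearest to $p$.
Let $\Omega$ be locally closed around $\bar w\in\Omega$. As in \cite{HM}, the limiting normal cone
$N_\Omega(\bar w)$ consists of all limits of sequences $\alpha_k(p^k-w^k)$ with $\alpha_k>0$,
$p^k\to\bar w$, and $w^k\in\Pi_\Omega(p^k)$. Here $w^k\to\bar w$, since
$\norm{p^k-w^k}\leq\norm{p^k-\bar w}$.
We use two basic properties, see \cite[Theorem~6.12, Proposition~6.6]{RW} and, for the equivalence
of the definitions, \cite[Theorem~1.6]{Mord}.
\begin{enumerate}[label=(N\arabic*),leftmargin=*]
	\item Fermat's rule: if $\bar w$ is a local minimizer on $\Omega$ of a function $h$ which is
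		differentiable at $\bar w$, then $-\nabla h(\bar w)\in N_\Omega(\bar w)$.
	\item Robustness: if $w^k\to\bar w$ in $\Omega$, $\eta^k\in N_\Omega(w^k)$, and $\eta^k\to\eta$,
		then $\eta\in N_\Omega(\bar w)$.
\end{enumerate}
The coderivative of a set-valued mapping $\Upsilon$ is given by
\[
	D^*\Upsilon(x,y)(y^*):=\{x^*\,|\,(x^*,-y^*)\in N_{\gph\Upsilon}(x,y)\}.
\]
If $\Upsilon(x)$ does not depend on $x$, this set is contained in $\{0\}$.
For a single-valued mapping $g$, the point $y$ is omitted, and $D^*g(x)(y^*)=\{g'(x)^\top y^*\}$ if
$g$ is continuously differentiable at $x$.

\subsection{Some facts from multiobjective optimization}

We say that $z'$ dominates $z$ if $z-z'\in\CC\setminus\{0\}$. A point $z$ of a set $S\subset\R^q$ is
nondominated if no point of $S$ dominates it, and weakly nondominated if
$S\cap(z-\intr\CC)=\emptyset$.
A point $y\in\Gamma(x)$ is (weakly) efficient if $f(x,y)$ is (weakly) nondominated in $\Sigma(x)$.
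It is locally efficient if it is efficient after intersecting $\Gamma(x)$ with some neighborhood of
$y$. The set of weakly efficient points is denoted by $\Psiw(x)$.
The set $\Cpos$ is nonempty and open, being the interior of the dual cone $\CC^*$ of a closed,
convex, pointed cone. We record three observations.
\begin{enumerate}[label=(O\arabic*),leftmargin=*]
	\item Let $\Gamma$ be locally bounded at $x$, and let $x^k\to x$. Since $\gph\Gamma$ is closed,
		each sequence $y^k\in\Gamma(x^k)$ has an accumulation point in $\Gamma(x)$.
		By continuity of $f$, the same is true for $\Sigma$, and $\Sigma$ is compact-valued near $x$.
	\item If $\Sigma(x)$ is compact and $z\in\Sigma(x)$, then $\Phi(x)\cap(z-\CC)\neq\emptyset$.
		Indeed, for $\lambda\in\Cpos$, each minimizer of $\langle\lambda,\cdot\rangle$ on
		$\Sigma(x)\cap(z-\CC)$ lies in $\Phi(x)$. In particular, (H2) implies (H4).
	\item Let $z^0-b\in\Cpos$. If $z,z'$ are close enough to $z^0$ and $z'$ dominates $z$, then
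		$z+z'-2b\in\Cpos$, and so
		\[
			\norm{z-b}^2-\norm{z'-b}^2=\langle z+z'-2b,z-z'\rangle>0.
		\]
\end{enumerate}

\section{Coderivative estimates for frontier mappings}\label{sec:estimates}

\subsection{Failure of the general estimate}

Hypotheses (H1)--(H4) hold whenever $f$ is smooth and $\Gamma$ is constant with a compact value.
Indeed, $\gph\Psiw$ is then cut out of $\gph\Gamma$ by the closed conditions
$f(x,y)-f(x,y')\notin\intr\CC$, one for each feasible $y'$, and $\gph\Phiw$ is closed by (O1).

\begin{example}\label{ex:counter}
	Let $n:=m:=1$, $q:=2$, $\CC:=\R^2_+$, and
	\[
		f(x,y):=\bigl(-y,\,(1-y)(y+x^2)\bigr),\qquad\Gamma(x):=[0,1].
	\]
	Feasible points satisfy $f_1\geq-1$ and $f_2\geq0$, and $f(x,1)=(-1,0)$.
	Thus, a feasible point is weakly efficient if and only if $f_1=-1$ or $f_2=0$, i.e., if and
	only if $y=1$ or $x=y=0$. Consequently,
	\[
		\gph\Phiw=\bigl(\R\times\{(-1,0)\}\bigr)\cup\{(0,(0,0))\}.
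	\]
	The point $(\bar x,\bar z):=(0,(0,0))$ is isolated in this graph, so every vector is normal
	there. On the other hand, $Y=\{0\}$, $f'_x(0,0)=0$, and $\Gamma$ is constant.
	For all $z^*\in\R^2$, we obtain
	\[
		D^*\Phiw(\bar x,\bar z)(z^*)=\R,\qquad E(z^*)\subset\{0\}.
	\]
	Hence, \eqref{eq:claim} fails although (H1)--(H4) hold.
\end{example}

In this example, $\Phiw(x)+\CC=(-1,0)+\R^2_+$ does not depend on $x$. The step which breaks down
is therefore the inclusion $D^*\Phiw(\bar x,\bar z)(z^*)\subset D^*(\Phiw+\CC)(\bar x,\bar z)(z^*)$
in the proof of \cite[Lemma~4.3]{HM}.
One may hope that it is enough to require $\bar z\in\Phi(\bar x)$. This is not the case.

\begin{example}\label{ex:counter2}
	Keep the data of Example~\ref{ex:counter}, but let $n:=2$ and use the objective
	$x_2^2f(x_1,y)$. For $\bar x:=0$ and $\bar z:=0$, we have $\Sigma(\bar x)=\Phi(\bar x)=\{\bar z\}$.
	Around $((0,t),0)$ with $t\neq0$, $\gph\Phiw$ coincides with the line
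	$\{((0,s),0)\,|\,s\in\R\}$. Letting $t\to0$, (N2) gives
	$\R\times\{0\}\subset D^*\Phiw(\bar x,\bar z)(z^*)$ for all $z^*$.
	The $x$-derivative of the objective vanishes at $\bar x$ for all $y$, so $E(z^*)\subset\{0\}$.
\end{example}

\subsection{Coderivative estimates via projections}\label{sec:proof}

We say that a set $W\subset\R^q$ is \emph{touched from below} at $z$ if $z\in\Pi_W(b)$ for some $b$
with $z-b\in\Cpos$. In view of Example~\ref{ex:counter2}, the missing hypothesis is imposed on a
neighborhood of the reference point.

\begin{assumption}\label{ass:A}
	For all $(x,z)$ near $(\bar x,\bar z)$ such that $\Phiw(x)$ is touched from below at $z$,
	we have $z\in\Phi(x)$.
\end{assumption}

This is a condition on each image set $\Sigma(x)$ separately, and says nothing about the
dependence on $x$. The following lemma is the core of the proof.

\begin{lemma}\label{lem:ball}
	Let $(x^0,z^0)\in\Pi_{\gph\Phi}(a,b)$ with $z^0-b\in\Cpos$, and let $\Gamma$ be locally bounded
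	at $x^0$. Then $(x^0,z^0)$ locally minimizes the distance to $(a,b)$ on $\gph\Sigma$.
\end{lemma}
\begin{proof}
	Let $(x^j,z^j)\to(x^0,z^0)$ in $\gph\Sigma$. For large $j$, (O2) provides
	$\tilde z^j\in\Phi(x^j)\cap(z^j-\CC)$. By (O1), each subsequence of $(\tilde z^j)$ has an
	accumulation point in $\Sigma(x^0)\cap(z^0-\CC)$, and this set equals $\{z^0\}$ as
	$z^0\in\Phi(x^0)$. Hence, $\tilde z^j\to z^0$. For large $j$, (O3) and the choice of $(x^0,z^0)$
	give
	\[
		\norm{(x^j,z^j)-(a,b)}\geq\norm{(x^j,\tilde z^j)-(a,b)}\geq\norm{(x^0,z^0)-(a,b)}.
		\qedhere
	\]
\end{proof}

For smooth $f$, no further preparation is needed. For Lipschitzian $f$, we need a well-known
variant of (N1), which we prove to keep the note self-contained.

\begin{lemma}\label{lem:fermat}
	Let $\Omega\subset\R^s$ be closed, let $g\colon\R^s\to\R^r$ be $L$-Lipschitz around
	$w^0\in\Omega$, and let $h\colon\R^s\times\R^r\to\R$ be continuously differentiable.
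	Assume that $w^0$ locally minimizes $h(w,g(w))$ on $\Omega$, and set
	$(\xi,\zeta):=\nabla h(w^0,g(w^0))$. Then there is $v\in D^*g(w^0)(\zeta)$ with
	$-\xi-v\in N_\Omega(w^0)$ and $\norm{v}\leq L\norm{\zeta}$.
\end{lemma}
\begin{proof}
	Let $B$ be a closed ball around $w^0$ on which the Lipschitz and minimality properties hold.
	For $j\in\N$, let $(w^j,u^j)$ minimize
	\[
		P_j(w,u):=h(w,g(u))+\tfrac j2\norm{w-u}^2+\tfrac12\norm{w-w^0}^2
	\]
	on the compact set $(\Omega\cap B)\times B$. From $P_j(w^j,u^j)\leq h(w^0,g(w^0))$, we find that
	$w^j-u^j\to0$ and that each accumulation point $w$ of $(w^j)$ satisfies
	$h(w,g(w))+\frac12\norm{w-w^0}^2\leq h(w^0,g(w^0))$. Thus, $w^j,u^j\to w^0$, and both lie in
	$\intr B$ for large $j$.

	Set $v^j:=j(w^j-u^j)$ and $(\xi^j,\zeta^j):=\nabla h(w^j,g(u^j))$. Applying (N1) once in
	$w\in\Omega$ and once in $(u,g(u))\in\gph g$ gives
	\[
		-\xi^j-v^j-(w^j-w^0)\in N_\Omega(w^j),\qquad
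		(v^j,-\zeta^j)\in N_{\gph g}(u^j,g(u^j)).
	\]
	Moreover, as $t\downarrow0$,
	\[
		0\leq P_j(w^j,u^j+tv^j)-P_j(w^j,u^j)\leq tL\norm{\zeta^j}\norm{v^j}-t\norm{v^j}^2+o(t),
	\]
	so $\norm{v^j}\leq L\norm{\zeta^j}$. By (N2), any accumulation point $v$ of $(v^j)$ is as required.
\end{proof}

\begin{theorem}\label{thm:main}
	Let $\widehat\Phi\in\{\Phi,\Phiw\}$, let $\gph\widehat\Phi$ be locally closed around
	$(\bar x,\bar z)\in\gph\widehat\Phi$, and let \textup{(H2)} and \textup{(H3)} hold.
	If $\widehat\Phi=\Phiw$, let Assumption~\ref{ass:A} hold as well. Then
	\[
		\forall z^*\in\Cpos\colon\quad D^*\widehat\Phi(\bar x,\bar z)(z^*)\subset E(z^*).
	\]
	If $f$ is continuously differentiable at $(\bar x,\bar y)$ for each $\bar y\in Y$, then
	\[
		E(z^*)=\bigcup_{\bar y\in Y}\Bigl(f'_x(\bar x,\bar y)^\top z^*
		+D^*\Gamma(\bar x,\bar y)\bigl(f'_y(\bar x,\bar y)^\top z^*\bigr)\Bigr).
	\]
\end{theorem}
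\begin{proof}
	Let $z^*\in\Cpos$ and $x^*\in D^*\widehat\Phi(\bar x,\bar z)(z^*)$. By definition, there are
	$\alpha_k>0$, points $(a^k,b^k)$, and $(x^k,z^k)\in\Pi_{\gph\widehat\Phi}(a^k,b^k)$ with
	\[
		(x^k,z^k)\to(\bar x,\bar z),\qquad
		x_k^*:=\alpha_k(a^k-x^k)\to x^*,\qquad
		z_k^*:=\alpha_k(z^k-b^k)\to z^*.
	\]
	Pick $y^k\in\Gamma(x^k)$ with $f(x^k,y^k)=z^k$. By (O1), we may assume $y^k\to\bar y\in Y$.

	Let $k$ be large. Then $\Gamma$ is locally bounded at $x^k$, and $z^k-b^k\in\Cpos$. Since
	$z^k\in\Pi_{\widehat\Phi(x^k)}(b^k)$, we have $z^k\in\Phi(x^k)$, either trivially or by
	Assumption~\ref{ass:A}. As $\gph\Phi\subset\gph\widehat\Phi$, this gives
	$(x^k,z^k)\in\Pi_{\gph\Phi}(a^k,b^k)$. By Lemma~\ref{lem:ball} and continuity of $f$, the point
	$(x^k,y^k)$ is a local minimizer of
	\[
		\min\limits_{x,y}\left\{\tfrac{\alpha_k}2\norm{x-a^k}^2+\tfrac{\alpha_k}2\norm{f(x,y)-b^k}^2
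		\,\middle|\,(x,y)\in\gph\Gamma\right\}.
	\]
	Let $L$ be a Lipschitz constant of $f$ around $(\bar x,\bar y)$. Lemma~\ref{lem:fermat} with
	$g:=f$ yields
	\[
		v^k\in D^*f(x^k,y^k)(z_k^*),\qquad
		(x_k^*,0)-v^k\in N_{\gph\Gamma}(x^k,y^k),\qquad
		\norm{v^k}\leq L\norm{z_k^*}.
	\]
	(For smooth $f$, this is just (N1) with $v^k:=f'(x^k,y^k)^\top z_k^*$.)
	Let $(x_1^*,y^*)$ be an accumulation point of $(v^k)$. Then (N2) gives
	$(x_1^*,y^*)\in D^*f(\bar x,\bar y)(z^*)$ and $x^*-x_1^*\in D^*\Gamma(\bar x,\bar y)(y^*)$,
	i.e., $x^*\in E(z^*)$.
	The last assertion follows from $D^*f(\bar x,\bar y)(z^*)=\{f'(\bar x,\bar y)^\top z^*\}$.
\end{proof}

\subsection{Scope and sharpness of the additional assumption}

We first name situations in which \cite[Theorem~4.4]{HM} is true as stated. Recall that a mapping
$F$ is $\CC$-convex if $(1-t)F(y)+tF(y')-F((1-t)y+ty')\in\CC$ for all $y,y'$ and $t\in[0,1]$.

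\begin{proposition}\label{prop:sufficient}
	Assumption~\ref{ass:A} holds if, for each $x$ near $\bar x$, one of the following is true:
	\begin{enumerate}
		\item $\Phiw(x)=\Phi(x)$, as is the case for $q=1$,
		\item each locally efficient point of \eqref{eq:P} is efficient,
		\item $\Gamma(x)$ is convex and $f(x,\cdot)$ is $\CC$-convex.
	\end{enumerate}
\end{proposition}
\begin{proof}
	Case (a) is trivial. In case (b), let $z\in\Pi_{\Phiw(x)}(b)$ with $z-b\in\Cpos$, and write
	$z=f(x,y)$ with $y\in\Gamma(x)$. Suppose that $z\notin\Phi(x)$. Then $y$ is not locally
	efficient, so there are points $z^j\in\Sigma(x)$ which dominate $z$ and converge to $z$.
	They lie in $\Phiw(x)$ because $z$ does and $\CC+\intr\CC\subset\intr\CC$.
	By (O3), they are eventually closer to $b$ than $z$ is, a contradiction.

	Finally, (c) implies (b). If $y,y'\in\Gamma(x)$ and $c:=f(x,y)-f(x,y')\in\CC\setminus\{0\}$, then
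	$f(x,y)-f(x,(1-t)y+ty')\in tc+\CC\subset\CC\setminus\{0\}$ for all $t\in(0,1]$, so $y$ is not
	locally efficient.
\end{proof}

Conversely, any violation of Assumption~\ref{ass:A} in a single image set can be turned into a
counterexample. This does not mean that the assumption is necessary for each individual problem.
It means that \eqref{eq:claim} cannot be guaranteed at such a point without further restrictions on
the dependence on $x$.

\begin{proposition}\label{prop:sharp}
	Let $S\subset\R^q$ be compact, and let $W$ be its set of weakly nondominated points.
	Assume that $W$ is touched from below at a point $\bar z$ which is dominated by some $z'\in S$.
	Then there is a problem \eqref{eq:P} with $n=1$ and $\Sigma(0)=S$ which satisfies
	\textup{(H1)--(H4)} and violates \eqref{eq:claim} at $(0,\bar z)$.
\end{proposition}
\begin{proof}
	Let $\bar z\in\Pi_W(b)$ with $\lambda:=\bar z-b\in\Cpos$. Choose $e\in\R^q$ such that the
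	ball of radius $2$ around $e$ lies in $\intr\CC$, and set
	\[
		\Gamma(x):=(S\times\{0\})\cup\{(z',1)\},\qquad f(x,(s,t)):=s-xte.
	\]
	Then (H1)--(H4) hold, $\gph\Phiw$ is closed, and $\Sigma(x)=S\cup\{z'-xe\}$.
	We have $Y=\{(\bar z,0)\}$, and $f'_x$ vanishes for $t=0$, so $E(z^*)\subset\{0\}$ for all $z^*$.

	Let $(x,z)\in\gph\Phiw$ be close to $(0,\bar z)$. Then $z\neq z'-xe$, so $z\in W$.
	Moreover, $2x\leq\norm{z-\bar z}$, since otherwise $x>0$ and
	\[
		z-(z'-xe)=(\bar z-z')+x\bigl(e+(z-\bar z)/x\bigr)\in\intr\CC.
	\]
	Hence, for each $\varepsilon>0$, $(0,\bar z)$ locally minimizes
	$\frac12\norm{z-b}^2+\varepsilon(\norm{z-\bar z}-2x)$ on $\gph\Phiw$.
	Lemma~\ref{lem:fermat} with $g(x,z):=\norm{z-\bar z}$ yields $(v_1,v_2)\in\R\times\R^q$ of norm
	at most $\varepsilon$ with
	\[
		0\neq2\varepsilon-v_1\in D^*\Phiw(0,\bar z)(\lambda+v_2).
	\]
	For small $\varepsilon$, we have $\lambda+v_2\in\Cpos$, so \eqref{eq:claim} fails.
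\end{proof}

\subsection{A comment on the estimate via scalarization}

A second estimate, for convex problems and arbitrary $z^*$, is given in \cite[Theorem~4.8]{HM}.
We do not reprove it, but point out that it needs an additional hypothesis, too.
Let $\Lambda$ be the set of unit vectors in $\CC^*$, and let $\Psisc(x,\lambda)$ be the set of
minimizers of $\langle\lambda,f(x,\cdot)\rangle$ on $\Gamma(x)$. For smooth $f$, that theorem implies
that $D^*\Phiw(\bar x,\bar z)(z^*)$ is empty if all the sets
\begin{equation}\label{eq:sc}
	D^*\Psisc((\bar x,\lambda),\bar y)\bigl(f'_y(\bar x,\bar y)^\top z^*\bigr),
	\qquad\lambda\in\Lambda,\quad\bar y\in Y\cap\Psisc(\bar x,\lambda),
\end{equation}
are empty. Besides convexity, it requires local closedness of the graphs of $\Phiw$, $\Psiw$, and
$\Psisc$ at the points involved, inner semicompactness of $\Psiw$ at $\bar x$, and a qualification
condition. The latter holds if $(0,\eta)\in D^*\Psisc((\bar x,\lambda),\bar y)(0)$ and
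$-\eta\in N_\Lambda(\lambda)$ imply $\eta=0$.

\begin{example}
	Let $n:=1$, $m:=q:=2$, $\CC:=\R^2_+$, $f(x,y):=(y_1,-y_1)$, and
	\[
		\Gamma(0):=\R^2,\qquad
		\Gamma(x):=\{y\,|\,0\leq y_1\leq1,\ y_1+xy_2=1\}\quad\text{for }x\neq0.
	\]
	The problem is convex, $\Psiw=\Gamma$, and
	\[
		\gph\Phiw=\{(x,(t,-t))\,|\,x=0\text{ or }t\in[0,1]\}.
	\]
	Both graphs are closed, and $\Psiw$ is inner semicompact because $(1,0)\in\Psiw(x)$ for all $x$.

	For $\bar x:=0$ and $\bar z:=0$, we have $Y=\{0\}\times\R$, and only $\lambda=(1,1)/\sqrt2$
	occurs in \eqref{eq:sc}. Around each point $((0,\lambda),\bar y)$ with $\bar y\in Y$,
	$\gph\Psisc$ coincides with the subspace given by $x=0$ and $\lambda_1=\lambda_2$. Its normals are
	the vectors $((x^*,\eta),0)$ with $\eta\in\R(1,-1)$. As $N_\Lambda(\lambda)=\R(1,1)$, the
	qualification condition holds.

	For $z^*:=(2,1)$, we have $f'_y(\bar x,\bar y)^\top z^*=(1,0)$, so all sets in \eqref{eq:sc} are
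	empty. However, each point $(x,0)$ with $x\neq0$ locally minimizes $\langle z^*,z\rangle$ on
	$\gph\Phiw$. Thus, (N1) and (N2) give $0\in D^*\Phiw(\bar x,\bar z)(z^*)$.
\end{example}

The reason is that the pre-images $(0,1/x)$ of $\bar z$ escape to infinity, which inner
semicompactness of $\Psiw$ does not prevent. This cannot happen under (H2).

\section{Conclusions}\label{sec:conclusions}

The estimate \eqref{eq:claim} does not follow from the weak domination property. It does hold if the
weak frontier is touched from below only at nondominated points, in particular for convex problems,
and then it reduces to Fermat's rule for a least-squares problem over $\gph\Gamma$.
We leave open which conditions on the dependence on $x$ lead to useful estimates when
Assumption~\ref{ass:A} fails. In Example~\ref{ex:counter}, $\Gamma$ is constant and $f'_x(\bar x,\cdot)$
vanishes identically, so first-order data at $\bar x$ cannot tell that problem from an unperturbed one.

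\begin{thebibliography}{99}

\bibitem{BM}
M.~Benko and P.~Mehlitz.
Calmness and calculus: two basic patterns.
\emph{Set-Valued Var. Anal.} 30 (2022), 81--117.

\bibitem{BZ}
J.~M. Borwein and Q.~J. Zhu.
\emph{Techniques of Variational Analysis}. Springer, 2005.

\bibitem{HM}
D.~Hoff and P.~Mehlitz.
Notes on the value function approach to multiobjective bilevel optimization.
arXiv preprint, first posted March 2023.

\bibitem{HMY}
N.~Q. Huy, B.~S. Mordukhovich, and J.-C. Yao.
Coderivatives of frontier and solution maps in parametric multiobjective optimization.
\emph{Taiwanese J. Math.} 12 (2008), 2083--2111.

\bibitem{LZ}
L.~Lafhim and A.~Zemkoho.
Extension of the value function reformulation to multiobjective bilevel optimization.
arXiv:2111.07522.

\bibitem{Mord}
B.~S. Mordukhovich.
\emph{Variational Analysis and Generalized Differentiation I}. Springer, 2006.

\bibitem{RW}
R.~T. Rockafellar and R.~J.-B. Wets.
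\emph{Variational Analysis}. Springer, 1998.

\bibitem{Tanino}
T.~Tanino.
Sensitivity analysis in multiobjective optimization.
\emph{J. Optim. Theory Appl.} 56 (1988), 479--499.

\bibitem{Xue}
X.~Xue.
Coderivatives and Aubin property of efficient point and efficient solution set-valued maps in
parametric vector optimization.
\emph{J. Inequal. Appl.} 2020, Article 231.

\bibitem{XLLY}
X.~W. Xue, S.~J. Li, C.~M. Liao, and J.-C. Yao.
Sensitivity analysis of parametric vector set-valued optimization problems via coderivatives.
\emph{Taiwanese J. Math.} 15 (2011), 2533--2554.

\end{thebibliography}

\end{document}
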